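# The Price of Identification Robustness in Linear Models with Unobserved Variables and Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear non-Gaussian models can identify a causal effect even when it is not known which variables the hidden confounders act on. Existing results of this kind concern population distributions and generic parameters. We determine what can be learned from $n$ samples, uniformly over all ways in which $m$ confounders may act, when variables may also be measured with error. Our main result is a formula, sharp up to constants, for the statistical distance between two causal structures: pair the columns of their total-effect matrices, list the distances within pairs together with their squares, and take the $(2m+1)$-th largest number. We then show that, for every edge of every graph, the minimax rate is $n^{-1/2}$, or $n^{-1/4}$, or the effect is not identifiable. Two graphical invariants decide which case occurs. In the standard treatment–outcome setting, measurement error in the treatment costs exactly half a confounder. The rates are attained by confidence sets with finite-sample coverage. For the union of the instrumental variable, front-door, and negative-control-outcome models, the rate is $n^{-1/4}$. In the worst case, not knowing the correct design therefore squares the required sample size.

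## 1. Introduction

Causal conclusions from observational data usually rest on knowing where hidden confounding is absent. An instrument must share no hidden cause with the outcome, and a front-door mediator must be shielded from the confounder. Such knowledge is rarely secure, and the variables involved are often recorded with error. This motivates methods that remain valid when the pattern of confounding is unknown.

Linear models with non-Gaussian noise (Shimizu et al., 2006) offer a route to such methods. Their identifiability under hidden confounding is well understood (Hoyer et al., 2008; Salehkaleybar et al., 2020; Adams et al., 2021; Tramontano et al., 2024; Dai et al., 2026). Yang et al. (2024) added measurement error, obtaining the model called LV-SEM-ME, and characterized its equivalence classes given the mixing matrix. They also observed that one effect is identified in a four-node model containing the instrumental variable (IV), front-door, and negative-control-outcome (NCO) designs. They called this *identification robustness*. Tramontano et al. (2025) proved generic identifiability of the same effect with any number of confounders.

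Much less is known about finite samples. Cumulant-based estimators (Kivva et al., 2023; Schkoda et al., 2024; Tramontano et al., 2025; Cai and Hara, 2026) are justified at fixed generic parameters. Guarantees for overcomplete independent component analysis, such as those of Goyal et al. (2014), require the columns of the mixing matrix to be separated. Nothing separates the column of an unknown confounder from the others. Robins et al. (2003) and Genin and Mayo-Wilson (2021) give qualitative obstructions to reliable inference, and Zhao (2026) gives lower bounds for Gaussian models with weak edges. Bhattacharya et al. (2026) combine classical designs by testing their validity. To our knowledge, the optimal rate under an unknown confounding pattern was not known even for the four-node model.

In this work, we allow $m$ confounders with arbitrary distributions and arbitrary effects on all variables. We obtain three results.

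1. **A formula for the statistical distance** (Theorem 1). We determine how close the observed distributions of two causal structures can be, over all admissible confounders and noises. The structures may have different causal orders. The lower bound has constants polynomial in the dimension, and it needs only finite variances and a quantitative form of non-Gaussianity.
2. **A trichotomy for every edge of every graph** (Theorem 2). Suppose, for instance, that a treatment with $d-1$ ancestors is the only parent of the outcome, apart from confounders. The minimax rate is $n^{-1/2}$ if $m<d/2$, and $n^{-1/4}$ if $d/2\le m<d$. If $m\ge d$, the effect is not identifiable. If the treatment is measured with error and has no other child, $m$ is replaced by $m+\frac12$.
3. **The price of identification robustness** (Theorem 3). In the four-node model the rate is $(n\kappa^2)^{-1/4}$, where $\kappa$ measures non-Gaussianity. This holds even if one of the IV and front-door designs is known to be correct.

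Several ingredients are borrowed. Removing sources by differentiating the logarithm of the characteristic function comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Exchanging a confounder with a noise term is the move behind the known equivalence classes. Splitting one source into two nearby sources adapts the $n^{-1/4}$ lower bound of Chen (1995) for mixtures. For mixtures, however, the exponent keeps deteriorating as components are added (Heinrich and Kahn, 2018), whereas here it stops at $1/4$. The threshold $d/2$ resembles the majority rule for invalid instruments (Kang et al., 2016), but in our setting every observed instrument may be invalid.

Section 2 describes the model. Section 3 states the distance formula and the trichotomy, and Section 4 gives the procedures that attain the rates. Section 5 treats the four-node model, and Section 6 concludes. Proofs are in Appendix A.

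## 2. Model Description

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $\sigma_i$ for the $i$-th largest singular value. The sine of the angle between the lines spanned by $u$ and $v$ is $\sin(u,v)$; it is a metric on lines. The total variation distance is $d_{TV}$, and $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ is the Hellinger distance.

**Definition 1 (Linear LV-SEM-ME with $m$ confounders).** Fix $p\ge2$ and a set $\mathcal Z\subseteq\{1,\dots,p\}$ of *measured* variables. A model $M$ is a system
$$
V=AV+BH+N,\qquad O=V+E,
$$
where $A\in\mathbb R^{p\times p}$ is supported on a directed acyclic graph (DAG), $B\in\mathbb R^{p\times m}$ is arbitrary, and $E_i=0$ for $i\notin\mathcal Z$. The coordinates of $N$, $H$ and $E$ are called *sources*. They are independent and centered, and may be degenerate. Only $O$ is observed. Its law is $P_M$ and its characteristic function is $\varphi_M$.

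Put $W=(I-A)^{-1}$, so that
$$
O=WN+WBH+E. \tag{1}
$$
The column $w_j$ of $W$ lists the total effects of variable $j$, and its $j$-th entry is $1$. We call the $w_j$ *structural columns* and the columns of $WB$ *confounder columns*. The measurement error $E_i$ has column $e_i$.

Following Yang et al. (2024), a measured variable with no child in $V$ is an *mleaf*, and all other variables in $V$ are *cogent*. Define
$$
\rho(w_j)=1\quad(j\notin\mathcal Z),\qquad \rho(w_j)=\max_{i\ne j}|W_{ij}|\quad(j\in\mathcal Z).
$$
Thus $\rho(w_j)=0$ exactly for mleaves, whose noise cannot be told apart from measurement error.

**Example 1.** The four-node union model is
$$
V_1=b_1H+N_1,\qquad V_2=aV_1+b_2H+N_2,\qquad V_3=\theta V_2+b_3H+N_3. \tag{2}
$$
The IV design has $b_1=0$, the front-door design has $b_2=0$, and the NCO design has $a=0$ and $b_1=b_3$.

**Problem description.** We observe $n$ independent copies of $O$. For a class of models and a real target $\theta(A)$, the *minimax error* $r_n$ is the infimum of all $r$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|>r)\le1/4$ throughout the class.

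## 3. Identification Analysis

We state the assumptions in Section 3.1, compare two arbitrary causal structures in Section 3.2, and study a single edge in Section 3.3.

### 3.1. Assumptions

**Assumption 1 (Scale).** $\operatorname{Cov}(O)\preceq I/4$, $\|I-A\|\le K$, and $\|W\|\le K$, where $K\ge1$.

The covariance bound is a choice of units, since rescaling all variables by a common factor leaves $A$ unchanged. It gives $\operatorname{Re}\varphi_M(t)\ge1/2$ for $\|t\|\le2$. We compare models through
$$
\eta(M,M')=\sup_{\|t\|\le2}|\varphi_M(t)-\varphi_{M'}(t)|\le 2d_{TV}(P_M,P_{M'}).
$$

For a random variable $S$, let $\psi_S$ be the continuous logarithm of its characteristic function, with $\psi_S(0)=0$. Let $\kappa(S)$ be the distance in $L^2[-1,1]$ from $\psi_S$ to the polynomials of degree at most $7$. By the theorem of Marcinkiewicz (1939), $\psi_S$ is a polynomial near the origin only if $S$ is Gaussian or constant. So every other law has $\kappa(S)>0$.

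**Assumption 2 (Non-Gaussianity).** $\kappa(N_j)\ge\kappa>0$ for every cogent variable $j$.

Let $\mathcal M$ be the class of models satisfying both assumptions. For a set $\mathcal A$ of matrices, let $\mathcal M(\mathcal A)$ be the subclass with $A\in\mathcal A$. Confounders and measurement errors may be Gaussian, and confounder columns may coincide with other columns. The full mixing matrix in (1) therefore need not be identifiable.

### 3.2. The Statistical Distance Between Causal Structures

**Definition 2 (Confounded distance).** Let $A$ and $A'$ have the same number $q$ of cogent variables. Pair their cogent columns greedily: repeatedly match the two unmatched columns, one from $W$ and one from $W'$, with the smallest sine. Let $\delta_1,\dots,\delta_q$ be the resulting sines. Then $D_m(A,A')$ is the $(2m+1)$-th largest of
$$
\delta_1,\dots,\delta_q,\ \delta_1^2,\dots,\delta_q^2,
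$$
and is zero if $q\le m$.

Two competing models have $2m$ confounders between them. Spending one on a pair of columns reduces its visible discrepancy from $\delta$ to $\delta^2$. Spending two, one in each model, removes the discrepancy. The next theorem shows that no other use of the confounders does better.

**Theorem 1.** Let $A,A'$ satisfy the matrix bounds in Assumption 1 and have the same number of cogent variables. Suppose $\rho\ge\beta$ on all cogent columns, where $0<\beta\le1$.

(a) All $M,M'\in\mathcal M$ with these matrices satisfy
$$
\kappa D_m(A,A')\le C\,\eta(M,M'),
$$
where $C$ is a polynomial in $p$, $K$ and $1/\beta$.

(b) There are $\kappa_0,C'>0$, depending only on $p$ and $K$, with the following property. If $\kappa\le\kappa_0$, then some $M,M'\in\mathcal M$ with these matrices satisfy
$$
d_H(P_M,P_{M'})\le C'D_m(A,A').
$$

Without measurement error, the conditions on cogent variables hold automatically.

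Setting $D_m=0$ shows that two structures can be observationally equivalent exactly when they differ in at most $m$ column directions. Structures that $n$ samples cannot separate agree to order $n^{-1/4}$ in all but $m$ directions, and to order $n^{-1/2}$ in all but $2m$. More generally, every estimation problem reduces to a modulus of continuity in the sense of Donoho and Liu (1991), and this modulus involves only the matrices.

**Corollary 1.** Let $\mathcal A$ be a set of matrices, any two of which satisfy the hypotheses of Theorem 1. For a target $\theta$, put
$$
\omega(\varepsilon)=\sup\{|\theta(A)-\theta(A')|:\ A,A'\in\mathcal A,\ D_m(A,A')\le\varepsilon\}.
$$
If $\kappa\le\kappa_0$, then the minimax error over $\mathcal M(\mathcal A)$ satisfies
$$
\tfrac12\,\omega\big(cn^{-1/2}\big)\le r_n\le\omega\big(C(n\kappa^2)^{-1/2}\big),
$$
with $c,C>0$ depending only on $p,K,\beta$.

### 3.3. Minimax Rates for a Direct Effect

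Fix a DAG $\mathcal G$ on $\{1,\dots,p\}$ and an edge $x\to y$. The target is $\theta=A_{yx}$. Parents $Pa(\cdot)$, ancestors $An(\cdot)$ and children refer to $\mathcal G$, so they exclude the confounders.

For sets of variables $J$ and $R$, let $b(J,R)$ be the size of a minimal bottleneck. This is the least number of vertices meeting every directed path from $J$ to $R$, including paths of length zero.

**Definition 3 (Covers and their costs).** A set $S$ of variables is a *cover* of $x\to y$ if
$$
b(S^c,Pa(y))=b(S^c,Pa(y)\setminus\{x\}).
$$
Let $L$ be the set of measured variables whose only child is $y$. Define
$$
d_1=\min_{S\text{ cover}}|S\setminus L|,\qquad d_2=\min_{S\text{ cover}}\big(2|S\setminus L|+|S\cap L|\big).
$$

Each noise term $N_j$ upstream of $y$ is a hidden instrument. A cover is a set of these instruments without which the effect of $x$ cannot be separated from the effects of the other parents. The variables in $L$ become mleaves when their effect on $y$ vanishes.

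Call an assignment of coefficients to the edges not pointing into $y$ *regular* if all these coefficients are nonzero and
$$
\operatorname{rank}W_{R,J}=b(J,R)\quad\text{for all }J\text{ and for }R\in\{Pa(y),\,Pa(y)\setminus\{x\}\}.
$$
Almost every assignment is regular (Sullivant et al., 2010). Fix any nonempty compact set of regular assignments; a single point is allowed. Let $\mathcal A$ consist of these assignments, completed by arbitrary coefficients in $[-1,1]$ on the edges into $y$. Take $K$ large enough that the matrix bounds hold on $\mathcal A$.

**Theorem 2.** Let $\kappa\le\kappa_0$ and $n\kappa^2\ge1$. Over $\mathcal M(\mathcal A)$ the following hold, with constants $c,C>0$ that do not depend on $n$ or $\kappa$.

(a) If $2m<d_1$, then $c\,n^{-1/2}\le r_n\le C(n\kappa^2)^{-1/2}$.

(b) If $d_1\le2m<d_2$, then $c(n\kappa^2)^{-1/4}\le r_n\le C(n\kappa^2)^{-1/4}$.

(c) If $d_2\le2m$, then two models in the class have the same observed law and different values of $\theta$.

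The theorem places no faithfulness condition on the confounders or on the edges into $y$. The lower bounds hold even when all coefficients on the other edges of $\mathcal G$ are known.

**Graphical characterization for a single parent.** If $Pa(y)=\{x\}$, the covers are the sets containing $An(x)\cup\{x\}$. Let $d=|An(x)|+1$, and let $e=1$ if $x\in L$ and $e=0$ otherwise. Then $d_1=d-e$ and $d_2=2d-e$, so the three regimes are
$$
m+\tfrac e2<\tfrac d2,\qquad \tfrac d2\le m+\tfrac e2<d,\qquad d\le m+\tfrac e2. \tag{3}
$$

| Setting | $d$ | $m$ | $e$ | Minimax rate |
|---|---|---|---|---|
| Errors-in-variables regression | 1 | 0 | 1 | $n^{-1/4}$ |
| Confounded pair | 1 | 1 | 0 | not identifiable |
| One pre-treatment cause | 2 | 1 | 0 or 1 | $n^{-1/4}$ |
| The same, with two confounders | 2 | 2 | 0 | not identifiable |
| Two pre-treatment causes | 3 | 1 | 0 | $n^{-1/2}$ |
| The same, with mismeasured treatment | 3 | 1 | 1 | $n^{-1/4}$ |

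The effect in the fourth row is generically identifiable (Tramontano et al., 2025). By Theorem 2(c), it has no uniformly consistent estimator.

The graph upstream of the treatment need not be known.

**Corollary 2.** Let $K\ge p$, $0<\beta\le1$ and $1\le d<p$. Let $\mathcal A$ contain all acyclic $A$ satisfying the matrix bounds for which:

- $y$ has no child, no parent other than $x$, and $|A_{yx}|\le1$;
- $x$ has no child other than $y$;
- $|W_{xj}|\ge\beta$ for at least $d$ indices $j$, counting $j=x$.

The set $\mathcal Z$ is arbitrary, and $e$ is the indicator of $x\in\mathcal Z$. Then the conclusions of Theorem 2 hold in the three regimes (3).

The next proposition shows that the root-$n$ threshold does not depend on independence of the confounders. It also shows that asymptotics at a fixed generic model cannot reveal the middle regime.

**Proposition 1.** Consider the setting of Theorem 2.

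(a) Theorem 2(a) remains true if $H$ has an arbitrary joint law on $\mathbb R^m$, independent of $(N,E)$. In this larger class too, the root-$n$ rate is attainable if and only if $2m<d_1$.

(b) Let $2m<d_2$. Fix $M\in\mathcal M(\mathcal A)$ in which no nonzero confounder column is parallel to a structural column, and $A_{yj}\ne0$ for $j\in L$. Then $|\theta-\theta'|\le C_M\,\eta(M,M')$ for all $M'\in\mathcal M(\mathcal A)$.

## 4. Algorithm

We first give a general confidence set that attains all the upper bounds. We then give a polynomial-time procedure for the treatment–outcome setting. Both invert a test, in the manner of Anderson and Rubin (1949).

### 4.1. A Confidence Set with Finite-Sample Coverage

**Algorithm 1.** Input: samples $O^{(1)},\dots,O^{(n)}$, a class of models, and a level $\alpha$.

1. Compute $\hat\varphi(t)=n^{-1}\sum_k\exp(i\,t\cdot O^{(k)})$.
2. Set $\tau_n=\big(8\sqrt p+\sqrt{2\log(1/\alpha)}\big)/\sqrt n$.
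3. Retain the models in the class with $\sup_{\|t\|\le2}|\varphi_M(t)-\hat\varphi(t)|\le\tau_n$.
4. Return their values of $\theta$.

**Proposition 2.** The true model is retained with probability at least $1-\alpha$. The diameter of the output is at most $\omega(C\tau_n/\kappa)$ in Corollary 1, at most $C\tau_n/\kappa$ in Theorem 2(a), and at most $C(\tau_n/\kappa)^{1/2}$ in Theorem 2(b).

At a true model covered by Proposition 1(b), the same set has diameter $O(n^{-1/2})$ whenever that model is retained. Algorithm 1 is a statistical construction, and we do not claim that it is computationally efficient.

### 4.2. A Spectral Procedure

Consider the setting of Corollary 2 with $e=0$ and finite fourth moments. Let $U$ be $O$ without its coordinate $y$, and let $R_c=O_y-cO_x$. Define two matrices of fourth cumulants:
$$
K_1(c)_{ij}=\operatorname{cum}(R_c,O_x,U_i,U_j),\qquad K_2(c)_{ij}=\operatorname{cum}(R_c,R_c,U_i,U_j).
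$$
At $c=\theta$ both have rank at most $m$. Related rank conditions are used by Schkoda et al. (2024).

**Algorithm 2.** Input: the samples, $m$, and a tolerance $\tau$.

1. Compute the empirical versions $\hat K_1(c)$ and $\hat K_2(c)$.
2. Return all $c\in[-1,1]$ with $\sigma_{m+1}(\hat K_1(c))\le\tau$ and $\sigma_{m+1}(\hat K_2(c))\le\tau$.

**Proposition 3.** Suppose $\|\hat K_i(c)-K_i(c)\|\le\tau$ for $i=1,2$ and $|c|\le1$. Then $\theta$ is returned, whatever the noise laws. Suppose also that $d$ indices $j$ satisfy $|W_{xj}|\ge\beta$ and $|\operatorname{cum}_4(N_j)|\ge k_4>0$. Put $\Lambda=2K^2/(k_4\beta^2)$.

(a) If $2m<d$, every returned $c$ satisfies $|c-\theta|\le\Lambda\tau$.

(b) If $m<d$ and the coordinates of $N$ and $H$ have nonnegative fourth cumulants, every returned $c$ satisfies $|c-\theta|\le\sqrt{\Lambda\tau}$.

With bounded eighth moments, one can take $\tau=O(p/\sqrt n)$ at any fixed confidence level.

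**Computational complexity.** Both matrices are polynomials in $c$ whose coefficients take $O(np^2)$ operations to compute. Each value of $c$ on a one-dimensional grid then takes $O(p^3)$ operations. Neither the cost nor the order of the cumulants grows with $m$.

## 5. Application to the Union of Instrumental Variable, Front-Door, and Negative Control Designs

Theorem 2 covers model (2) when $a$ is bounded away from zero, which excludes the NCO design. We now treat all three designs under one observable relevance condition. Let $\mathcal U$ be the class of models (2) satisfying Assumptions 1 and 2 with $K=3$, and
$$
|a|\le1,\qquad|\theta|\le1,\qquad|\operatorname{Cov}(O_1,O_2)|\ge\beta>0.
$$
Either or both of $V_2$ and $V_3$ may be measured with error.

**Theorem 3.** Let $\beta$ and $\kappa$ be below suitable absolute constants, and let $n\kappa^2\ge1$. The minimax error for $\theta$ over $\mathcal U$ satisfies
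$$
c(n\kappa^2)^{-1/4}\le r_n\le C(n\kappa^2)^{-1/4},
$$
with $c,C>0$ depending only on $\beta$. Algorithm 1 attains the upper bound. The lower bound already holds over the members of $\mathcal U$ that have $a=1$, have no measurement error, and follow the IV or the front-door design.

**Example 2.** Let $S_1,\dots,S_4$ be independent copies of a centered non-Gaussian variable with finite fourth moment. Let $S_5$ be independent of them and have a nondegenerate Gaussian component. Put $V_1=S_1+S_2$ and $V_2=V_1+S_3+S_4$, and compare
$$
\begin{aligned}
\text{front-door:}\quad V_3&=\theta V_2+2\varepsilon S_2+S_5&&=\theta V_2+\varepsilon V_1+S_5+\varepsilon(S_2-S_1),\\
\text{IV:}\quad V_3&=(\theta+\varepsilon)V_2-2\varepsilon S_4+S_5&&=\theta V_2+\varepsilon V_1+S_5+\varepsilon(S_3-S_4).
\end{aligned}
$$
In each line, the last term is symmetric given $(V_1,V_2)$. A random shift $\pm u$ moves a Gaussian law by $O(u^2)$ in Hellinger distance. So the two observed laws are at distance $O(\varepsilon^2)$.

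In both models the front-door formula gives $\theta$ and the IV formula gives $\theta+\varepsilon$. About $\varepsilon^{-2}$ samples show that the designs disagree. At least of order $\varepsilon^{-4}$ samples are needed to learn which one is right.

The result also indicates a remedy. By Corollary 2, with one confounder and an exactly observed treatment, two pre-treatment causes restore the root-$n$ rate. Both may be confounded with the outcome and measured with error.

## 6. Conclusion

We determined the statistical distance between linear causal structures when $m$ confounders may act anywhere. For a direct effect, there are exactly three regimes, separated by explicit graphical thresholds. The union of the classical designs lies in the middle regime, where the effect is uniformly estimable but the rate falls to $n^{-1/4}$.

Some questions remain open. Our polynomial-time procedure covers an exactly observed treatment that is the outcome's only parent, and it needs a sign condition in the middle regime. We have not determined the sharp dependence on $\kappa$ in Theorem 2(a), or the rate in the middle regime for dependent confounders.

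## Appendix A. Proofs

### A.1. Separating one source from all others

Fix $M,M'\in\mathcal M$ and write $\eta=\eta(M,M')$. Primes refer to $M'$. We treat the $2p$ structural columns as distinct objects even if some coincide as vectors. For a structural column $w$ of either model, let $\operatorname{gap}(w)$ be the smallest sine between $w$ and a structural column of the other model.

A *form* is a homogeneous polynomial in $\xi\in\mathbb R^p$. Let $|f|_1$ be the sum of the absolute values of its coefficients; this norm is submultiplicative. The linear forms $\ell_j(\xi)=((I-A)\xi)_j$ satisfy
$$
\ell_j(w_k)=\mathbf 1\{j=k\},\qquad|\ell_j|_1\le K\sqrt p .
$$

For $w=w_j$, let $k$ and $l$ index the largest and second largest of the numbers $|\ell'_i(w)|$. We have $w=\sum_i\ell_i'(w)w_i'$, $\|w\|\ge1$ and $\|W'\|\le K$. Applying the last bound to $w$ and to $w-\ell_k'(w)w_k'$ gives
$$
|\ell'_k(w)|\ge\frac1{K\sqrt p},\qquad|\ell'_l(w)|\ge\frac{\sin(w,w'_k)}{K\sqrt p}. \tag{A.1}
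$$
Hence the cubic $q_w=\ell_j\ell'_k\ell'_l$ vanishes on the other $2p-1$ structural columns, and
$$
|q_w(w)|\ge\frac{\sin(w,w_k')}{pK^2}\ge\frac{\operatorname{gap}(w)}{pK^2}. \tag{A.2}
$$
For columns of $W'$, define $q_w$ symmetrically.

Let $\kappa_r(S)$ be the distance in $L^2[-1,1]$ from $\psi_S$ to the polynomials of degree at most $r+4$. Thus $\kappa_3(S)=\kappa(S)$.

**Lemma A.1.** Let $f$ be a form of degree $r$ that vanishes on the confounder columns of both models. Let $w$ be a structural column, and $N_*$ its source. Then
$$
\kappa_r(N_*)\,|f(w)|\operatorname{gap}(w)\rho(w)\le C_r(pK)^{r+10}|f|_1\,\eta,
$$
where $C_r$ depends only on $r$.

*Proof.* By symmetry, take $w=w_j$. If $j\notin\mathcal Z$, put $i=j$. Otherwise choose $i\ne j$ maximizing $|W_{ij}|$. Then $\xi_i\xi_j$ vanishes on all measurement-error columns and has absolute value $\rho(w)$ at $w$. The form
$$
Q=f\,q_w\,\xi_i\xi_j
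$$
has degree $\bar r=r+5$. It vanishes on the column of every source of either model, except possibly that of $N_j$.

On the ball $\|t\|\le2$, let $\Psi=\log\varphi_M$ and $\Psi'=\log\varphi_{M'}$. Both characteristic functions have real part at least $1/2$ there, so $|\Psi-\Psi'|\le2\eta$. By independence, $\Psi(t)=\sum_S\psi_S(b_S\cdot t)$, where $b_S$ is the column of the source $S$. The same holds for $\Psi'$.

For $b\ne0$, the polynomial $Q(\xi)-Q(b)\|b\|^{-2\bar r}(b\cdot\xi)^{\bar r}$ vanishes on the line through $b$. It is therefore a sum of multiples of linear forms $u\cdot\xi$ with $u\perp b$. A function $\psi(b\cdot t)$ is constant in each such direction $u$. So, for every smooth $T$ with compact support in the open ball,
$$
\int\psi(b\cdot t)\,Q(\nabla)T\,dt=Q(b)\|b\|^{-2\bar r}\int\psi(b\cdot t)\,(b\cdot\nabla)^{\bar r}T\,dt. \tag{A.3}
$$

Choose orthonormal coordinates with $t_1$ along $w$, and fix a smooth probability density $\chi$ supported in $[-1,1]$. For a complex-valued $h\in C_c^\infty(-1,1)$ with $\|h^{(\bar r)}\|_2=1$, put
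$$
T(t)=\|w\|\,h(\|w\|t_1)\prod_{k=2}^p\sqrt p\,\chi(\sqrt p\,t_k).
$$
Its support lies in $\|t\|\le\sqrt2$. By (A.3),
$$
\int(\Psi-\Psi')\,Q(\nabla)T\,dt=Q(w)\int_{-1}^1\psi_{N_j}h^{(\bar r)}. \tag{A.4}
$$

The derivatives of $h$ up to order $\bar r$ have $L^1$ norm at most $C_r$. So each partial derivative of $T$ of order $\bar r$, in the new coordinates, has $L^1$ norm at most $C_r\max(K,\sqrt p)^{\bar r}$. Each original coordinate derivative is a combination of the new ones with total absolute weight at most $\sqrt p$. The left side of (A.4) is therefore at most $C_r(pK)^{\bar r}|Q|_1\eta$ in absolute value.

The functions $h^{(\bar r)}$ with $h\in C_c^\infty(-1,1)$ are dense in the orthogonal complement of the polynomials of degree below $\bar r$. Taking the supremum over $h$ gives
$$
\kappa_r(N_j)\,|Q(w)|\le C_r(pK)^{\bar r}|Q|_1\eta.
$$
Now use (A.2) and $|Q|_1\le(K\sqrt p)^3|f|_1$. ∎

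**Lemma A.2.** Let $\mathcal C$ be a set of at least $2m+1$ structural columns. For each $w\in\mathcal C$, let $f_w$ be a product of three of the forms $\ell_i,\ell_i'$ that vanishes on $\mathcal C\setminus\{w\}$. Then some $w\in\mathcal C$ satisfies
$$
\kappa\,|f_w(w)|\operatorname{gap}(w)\rho(w)\le C\eta,
$$
with $C$ polynomial in $p$ and $K$.

*Proof.* Requiring $f=\sum_{w\in\mathcal C}c_wf_w$ to vanish on the confounder columns of both models imposes at most $2m$ homogeneous linear conditions. So there is a solution with $\max_w|c_w|=1$. At a maximizing $w$ we have $|f(w)|=|f_w(w)|$. Also $|f|_1\le2p(K\sqrt p)^3$. If $\rho(w)=0$, the claim is trivial. Otherwise $w$ is cogent, and Lemma A.1 applies with $r=3$. ∎

### A.2. Sources for the lower bounds

Fix $s>0$ and $0<\lambda\le1$. A *source of mass* $\mu\ge0$ is a variable
$$
s\big(\sqrt\mu\,G+\Pi-\lambda\mu\big),
$$
where $G$ is standard Gaussian and $\Pi$ is an independent Poisson variable of mean $\lambda\mu$.

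Each model constructed below has $O=\sum_kS_kb_k$, with at most $3p$ such sources, masses $\mu_k\le2$, and $\|b_k\|\le3K$. In one case a small extra Gaussian term is added. We fix $s$, depending only on $p$ and $K$, so that the covariance bound always holds.

Each $N_j$ will be a source of mass at least $1$, divided by a number with absolute value in $[1,K]$. Hence $\kappa(N_j)\ge\lambda\kappa_0$, where $\kappa_0>0$ is the least $L^2[-1,1]$ distance from $t\mapsto\exp(iut)$ to the polynomials of degree at most $7$, over $s/K\le|u|\le s$. Taking $\lambda=\kappa/\kappa_0$ ensures Assumption 2.

Write $[b]$ for the unit point mass at $b$, and put $\nu=\sum_k\mu_k[b_k]$. Then $O/s$ is the sum of two independent vectors. One is Gaussian, with covariance $\Sigma=\int bb^\top d\nu$ plus any extra term. The other is centered compound Poisson, with Lévy measure $\lambda\nu$. The structural sources alone give $\Sigma\succeq K^{-4}I$. Since $B$ is unrestricted, any vector can serve as a confounder column.

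**Lemma A.3.** Suppose $\nu-\nu'$ is a signed sum of first differences $[b+u]-[b]$, with increments $u\in U_1$, and second differences $[b+u]-2[b]+[b-u]$, with increments $u\in U_2$. Suppose all these points have norm at most $3K$. Then
$$
d_H(P_M,P_{M'})\le C\Big(\|\Sigma-\Sigma'\|+\lambda\sum_{u\in U_1}\|u\|+\lambda\sum_{u\in U_2}\|u\|^2\Big),
$$
where $C$ depends only on $p$ and $K$.

*Proof.* Convolution does not increase Hellinger distance. So replacing $\Sigma'$ by $\Sigma$ costs at most $C\|\Sigma-\Sigma'\|$.

Let $g$ be the density of $\mathcal N(0,\Sigma)$. For $0\le z\le1$, let $\Pi_z$ be the centered compound Poisson law with Lévy measure $\lambda((1-z)\nu+z\nu')$, and let $p_z=g*\Pi_z$. Differentiating the characteristic function gives $\partial_zp_z=\lambda F*\Pi_z$, where
$$
F=\int g_b\,d(\nu'-\nu)(b),\qquad g_b=g(\cdot-b)-g+b\cdot\nabla g .
$$
By Cauchy–Schwarz, $(F*\Pi_z)^2\le p_z\cdot\big((F^2/g)*\Pi_z\big)$. Therefore
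$$
\|\sqrt{p_1}-\sqrt{p_0}\|_2\le\int_0^1\|\partial_z\sqrt{p_z}\|_2\,dz\le\tfrac\lambda2\|F/\sqrt g\|_2 .
$$
The map $b\mapsto g_b/\sqrt g$ into $L^2$ has bounded first and second derivatives on $\|b\|\le3K$. Taylor's formula completes the proof. ∎

We also use the usual two-point bound:
$$
d_H(P_M,P_{M'})<\frac1{2\sqrt n}\quad\Longrightarrow\quad r_n\ge\tfrac12|\theta-\theta'|. \tag{A.5}
$$
Indeed, the $n$-fold product laws then have total variation distance below $1/2$. So two disjoint events cannot have probability at least $3/4$, one under each law.

### A.3. Proof of Theorem 1

**Proof of (a).** In this part, $\gtrsim$ hides factors polynomial in $p,K,1/\beta$.

Distinct columns of $W$ have sine at least $K^{-2}$, because $\ell_j(w_j-tw_k)=1$ for all $t$ and $k\ne j$. The same holds for $W'$. By the triangle inequality, two cogent columns from different models with sine below $1/(2K^2)$ are each other's unique nearest neighbors. The greedy rule therefore pairs them. Also, a cogent column has sine at least $\beta/K$ with every $e_i$, $i\in\mathcal Z$, and these vectors include the mleaf columns.

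So each cogent column $w$ has sine $\gtrsim1$ with every structural column of the other model except its partner. If its pair has sine $\delta$, then $\operatorname{gap}(w)\gtrsim\delta$.

Let $D=D_m(A,A')$, and assume $D>0$. Build $\mathcal C$ as follows.

- From each pair with $\delta^2\ge D$, take both columns and put $f_w=q_w$. By (A.2), $|f_w(w)|\operatorname{gap}(w)\gtrsim\delta^2\ge D$.
- From each pair with $\delta\ge D>\delta^2$, take only its column $w=w_j$ of $W$. Let $k$ be as in (A.1). If $w'_k$ is the partner of $w$, put $f_w=\ell_j^2\ell_k'$. Otherwise put $f_w=q_w$. In both cases, $f_w$ vanishes on all structural columns outside the pair, and $|f_w(w)|\gtrsim1$ by (A.1) or (A.2). So $|f_w(w)|\operatorname{gap}(w)\gtrsim\delta\ge D$.

The size of $\mathcal C$ is the number of entries in Definition 2 that are at least $D$. This is at least $2m+1$. Lemma A.2 and $\rho\ge\beta$ give $\eta\gtrsim\kappa D$.

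**Proof of (b).** Represent each pair by unit vectors $u,u'$, with signs chosen so that $\|u-u'\|\le\sqrt2\,\delta$. Mark the $2m$ largest entries of the list in Definition 2, or all entries if $q\le m$. Break ties so that $\delta_i$ is marked before $\delta_i^2$. Assign masses to each pair as follows.

- *Two marks.* Both models put mass $1$ at $u$ and at $u'$. In $M$ the source at $u'$ is a confounder, and in $M'$ the source at $u$ is a confounder.
- *One mark.* Model $M$ puts mass $1$ at $u$ and a confounder of mass $1$ at $2u'-u$. Model $M'$ puts mass $2$ at $u'$. For half of these pairs, exchange the roles of the models.
- *No mark.* Model $M$ puts mass $1$ at $u$, and $M'$ puts mass $1$ at $u'$.

If $q>m$ and $k$ pairs have two marks, then $2m-2k$ pairs have one mark. So each model uses at most $m$ confounders, and this is also true if $q\le m$. Finally, both models put mass $1$ at each $e_i$ with $i\in\mathcal Z$. This source is $N_i$ if $i$ is an mleaf, and $E_i$ otherwise.

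Pairs with two marks cancel in $\nu-\nu'$. Pairs with one mark give second differences and have $\delta^2\le D$. Pairs with no mark give first differences and have $\delta\le D$. The same decomposition gives $\|\Sigma-\Sigma'\|\le CD$. Lemma A.3 proves the claim. ∎

### A.4. Coverage and proof of Corollary 1

The functions $\cos-1$ and $\sin$ are $1$-Lipschitz and vanish at zero. Symmetrization and contraction, applied to each, give
$$
\mathbb E\sup_{\|t\|\le2}|\hat\varphi(t)-\varphi_M(t)|\le16\sqrt{\mathbb E\|O\|^2/n}\le8\sqrt{p/n}.
$$
Changing one sample changes the supremum by at most $2/n$. By the bounded differences inequality, the supremum is at most $\tau_n$ with probability at least $1-\alpha$. This is the coverage claim in Proposition 2.

Any two retained models have $\eta\le2\tau_n$. So every bound on $|\theta-\theta'|$ in terms of $\eta$ bounds the diameter of the output. It also bounds $r_n$: take $\alpha=1/4$ and report a retained value.

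Theorem 1(a) now gives the upper bound in Corollary 1 and the first diameter bound in Proposition 2. Theorem 1(b) and (A.5) give the lower bound in Corollary 1. The other two diameter bounds follow from (A.8) and (A.9) below. ∎

### A.5. Proof of Theorem 2

#### A.5.1. Upper bounds

Implicit constants may now depend on $\mathcal A$ and $K$. Put $\Delta=\theta-\theta'$, and assume $\Delta\ne0$.

The two models share a causal order, so $\ell'_j(w_j)=\ell_j(w_j')=1$. Hence $\sin(w_j,w_k')\ge K^{-2}$ for $k\ne j$. The $j$-th entry of $w_j-tw_j'$ is $1-t$, so $\|w_j-w_j'\|\le(1+K)\|w_j-tw_j'\|$ for every $t$. It follows that
$$
\operatorname{gap}(w_j),\ \operatorname{gap}(w_j')\gtrsim\|w_j-w_j'\|. \tag{A.6}
$$

By regularity, $S$ is a cover exactly when row $x$ of $W_{Pa(y),S^c}$ lies in the span of the other rows. If $S$ is not a cover, the distance from that row to that span is positive. It is also continuous in the coefficients, because the ranks are constant. By compactness there is $\beta_0>0$ such that
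$$
\max_{j\notin S}|\gamma\cdot w_j|\ge\beta_0|\gamma_x| \tag{A.7}
$$
for every non-cover $S$, every $A\in\mathcal A$, and every $\gamma$ supported on $Pa(y)$.

Let $\gamma$ be row $y$ of $A-A'$, so $\gamma_x=\Delta$. By (A.7), the set
$$
S=\{j:\ |\gamma\cdot w_j|\ge\beta_0|\Delta|\}
$$
is a cover. It consists of proper ancestors of $y$. For $j\in S$,
$$
\gamma\cdot w_j=(\ell_y'-\ell_y)(w_j)=\ell_y'(w_j-w_j').
$$
So $\|w_j-w_j'\|\gtrsim|\Delta|$, and by (A.6) both gaps are $\gtrsim|\Delta|$.

Next we bound $\rho$. If $j\in S\setminus L$ is measured, it has a child other than $y$, with a coefficient bounded away from zero. Since $(I-A)(w_j-e_j)=Ae_j$, we get $\rho(w_j)\gtrsim1$. Thus $\rho(w_j),\rho(w_j')\gtrsim1$ for all $j\in S\setminus L$. For $j\in S\cap L$, the triangle inequality gives
$$
\max(\rho(w_j),\rho(w_j'))\gtrsim\|w_j-w_j'\|\gtrsim|\Delta|.
$$

If $2m<d_1$, apply Lemma A.2 to the columns $w_j$, $j\in S\setminus L$, with the forms $\ell_j^3$. This gives
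$$
\kappa|\Delta|\le C\eta. \tag{A.8}
$$

If $2m<d_2$, take both $w_j$ and $w_j'$ for $j\in S\setminus L$, with the forms $q_w$. For $j\in S\cap L$, take whichever of the two has the larger $\rho$, with the form $\ell_j^2\ell_j'$. This form equals $1$ at that column and vanishes on all structural columns with a different index.

We have chosen at least $d_2\ge2m+1$ columns. Each satisfies $|f_w(w)|\operatorname{gap}(w)\rho(w)\gtrsim\Delta^2$. Lemma A.2 gives
$$
\kappa\Delta^2\le C\eta. \tag{A.9}
$$
Section A.4 converts (A.8) and (A.9) into the stated upper bounds.

#### A.5.2. Lower bounds

Fix one regular assignment in the compact set. The matrices $A$ and $A'$ below differ only in row $y$.

**Proof for (a).** Take these rows to be $0$ and $\varepsilon e_x$. Use no confounders or measurement errors, and give each $N_j$ mass $1$. Lemma A.3 gives $d_H\le C\varepsilon$. Apply (A.5) with $\varepsilon=cn^{-1/2}$.

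For (b) and (c), choose a cover $S$ attaining $d_1$ or $d_2$, respectively. There is a vector $\gamma$ supported on $Pa(y)$ with $\gamma_x=1$ and $\gamma\cdot w_j=0$ for $j\notin S$. Let row $y$ of $A'-A$ be $\varepsilon\gamma$. Neither $w_y$ nor the rows of $W$ indexed by $Pa(y)$ depend on row $y$. So the identity $W'-W=W(A'-A)W'$ gives
$$
w_j'=w_j+u_j,\qquad u_j=\varepsilon(\gamma\cdot w_j)\,w_y.
$$
For $j\in L$, we also have $w_j=e_j+A_{yj}w_y$ and $\gamma\cdot w_j=\gamma_j$. For $j\notin S$, the columns agree, and both models give them mass $1$.

**Proof for (b).** Let row $y$ be $\varepsilon\gamma$ in $A$ and $2\varepsilon\gamma$ in $A'$. Since $d_1\le2m$, we can split $S\setminus L$ into sets $S_1,S_2$ of size at most $m$.

- For $j\in S_1$, model $M$ has mass $1$ at $w_j$ and a confounder of mass $1$ at $w_j+2u_j$. Model $M'$ has mass $2$ at $w_j'$.
- For $j\in S_2$, model $M$ has mass $2$ at $w_j$. Model $M'$ has mass $1$ at $w_j'$ and a confounder of mass $1$ at $w_j-u_j$.
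- For $j\in S\cap L$, use the same masses as for $S_2$. Here $w_j-u_j=e_j$, so the extra source is a measurement error and no confounder is needed.

Now $\nu-\nu'$ is a signed sum of second differences with increments $u_j$. All increments are parallel to $w_y$, so $\Sigma-\Sigma'$ is an $O(\varepsilon^2)$ multiple of $w_yw_y^\top$. Remove this difference by adding an independent Gaussian term to $N_y$ in one of the models. This does not change $\kappa(N_y)$.

Lemma A.3 gives $d_H\le C\kappa\varepsilon^2$. Take $\varepsilon=c(n\kappa^2)^{-1/4}$. For small $c$, both matrices lie in $\mathcal A$, and (A.5) applies.

**Proof for (c).** Split $S\cap L$ into sets $L_1,L_2$ whose sizes differ by at most one. Put $A_{yj}=-\varepsilon\gamma_j$ for $j\in L_2$, and $A_{yj}=0$ otherwise. Then $w_j=e_j$ on $L_1$ and $w_j'=e_j$ on $L_2$.

For each $j\in S$, both models put mass $1$ at $w_j$ and at $w_j'$. In $M$, the source at $w_j'$ is a measurement error if $j\in L_2$, and a confounder otherwise. In $M'$, the source at $w_j$ is a measurement error if $j\in L_1$, and a confounder otherwise. The number of confounders in each model is at most
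$$
|S\setminus L|+\lceil|S\cap L|/2\rceil=\lceil d_2/2\rceil\le m.
$$
Since $\nu=\nu'$, the observed laws coincide. For a small fixed $\varepsilon>0$, both models are in the class and $\theta'-\theta=\varepsilon$. ∎

### A.6. Proof of Corollary 2

For the lower bounds, apply Theorem 2 to the graph consisting of $x\to y$ and $d-1$ edges into $x$, each with coefficient $1$.

For the upper bounds, put $\Delta=\theta-\theta'$. In each model choose $d$ indices, including $x$, whose total effect on $x$ has absolute value at least $\beta$. For such an index $j$ of $M$, we have $\ell_y'(w_j)=\Delta W_{xj}$. The form $\ell_y'$ vanishes on every column of $W'$ except $e_y$, and $\sin(w_j,e_y)\ge1/K$. Hence $\operatorname{gap}(w_j)\gtrsim|\Delta|$. Also $\rho(w_j)\ge\beta$, unless $j=x$ and $e=1$. The same statements hold for $M'$.

Lemma A.2 with $d-e$ columns of $W$ and the forms $\ell_j^3$ gives (A.8) when $2m<d-e$.

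For the middle regime, use these $d-e$ columns and their $d-e$ counterparts from $W'$, with the forms $q_w$. If $e=1$, add whichever of $w_x,w_x'$ has the larger $\rho$, which is at least $|\Delta|/2$. Use the form $\ell_x^2\ell_x'$ for it; this form equals $1$ at both columns. There are now $2d-e$ columns, and Lemma A.2 gives (A.9) when $2m<2d-e$. ∎

### A.7. Proof of Proposition 1

Let $S$ be the cover from Section A.5.1.

**Proof of (a).** Let $F$ and $F'$ be the spans of the confounder columns of the two models. At most $m$ columns of $W$ lie within distance $1/(2K\sqrt p)$ of $F$. Otherwise some combination of $m+1$ of them, with a unit coefficient vector, would be orthogonal to $F$. It would then have norm at most $1/(2K)$, contradicting $\|W^{-1}\|\le K$. The same holds for $F'$.

Since $|S\setminus L|>2m$, some $w_j$ with $j\in S\setminus L$ is at distance $\gtrsim1$ from both spaces. Choose unit vectors $u\perp F$ and $u'\perp F'$ with $|u\cdot w_j|,|u'\cdot w_j|\gtrsim1$. Put $f=(u\cdot\xi)(u'\cdot\xi)\ell_j$.

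The joint contribution of $H$ to $\Psi$ is constant in direction $u$, and that of $H'$ to $\Psi'$ is constant in direction $u'$. Both therefore drop out of (A.4), and Lemma A.1 holds for this $f$. This gives (A.8). The lower bounds are inherited from the smaller class.

**Proof of (b).** Since $2|S|\ge d_2>2m$, we have $|S|>m$. Each nonzero confounder column of $M'$ has sine below $1/(2K^2)$ with at most one column of $W$. So some $w_j$ with $j\in S$ has sine at least $c_M>0$ with every nonzero confounder column of both models. Here $c_M$ depends only on $M$.

For each such confounder column, choose a unit linear form that vanishes on it and has absolute value at least $c_M$ at $w_j$. Let $f$ be the product of these forms. Its degree $r$ is at most $2m$.

We have $\operatorname{gap}(w_j)\gtrsim|\Delta|$. The hypothesis on $L$ gives $\rho(w_j)>0$, and Marcinkiewicz's theorem gives $\kappa_r(N_j)>0$. There are finitely many possible pairs $(j,r)$, so Lemma A.1 proves the claim. ∎

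### A.8. Proof of Proposition 3

Let $\bar W$ be $W$ without row and column $y$, and put
$$
\Gamma=\bar W\operatorname{diag}\big(\operatorname{cum}_4(N_j)W_{xj}^2\big)_{j\ne y}\bar W^\top .
$$
Since $\|\bar W^{-1}\|\le K$, we have $\sigma_d(\Gamma)\ge k_4\beta^2/K^2$.

For $j\ne y$, the source $N_j$ enters $R_c$ with coefficient $(\theta-c)W_{xj}$. The sources $N_y$ and $E_y$ do not enter $U$, and the other measurement errors do not enter $R_c$. By multilinearity of cumulants,
$$
K_1(c)=(\theta-c)\Gamma+J_1(c),\qquad K_2(c)=(\theta-c)^2\Gamma+J_2(c).
$$
Each $J_i(c)$ is a sum of $m$ matrices of rank at most one, one per confounder. So $\theta$ is returned.

Every returned $c$ has $\sigma_{m+1}(K_i(c))\le2\tau$. Weyl's inequality gives $\sigma_{m+1}(K_1(c))\ge|\theta-c|\,\sigma_{2m+1}(\Gamma)$, which proves (a). Under the sign condition, $\Gamma$ and $J_2(c)$ are positive semidefinite. So $\sigma_{m+1}(K_2(c))\ge(\theta-c)^2\sigma_{m+1}(\Gamma)$, which proves (b). ∎

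### A.9. Proof of Theorem 3

**Upper bound.** By Section A.4, it suffices to prove (A.9). Put $\Delta=\theta-\theta'$, and assume without loss of generality that $|\theta|\ge|\theta'|$. The columns are $w_1=(1,a,a\theta)^\top$ and $w_2=(0,1,\theta)^\top$. By (A.6), $\operatorname{gap}(w_2)\gtrsim|\Delta|$. Whether or not $V_2$ is measured, $\rho(w_2)\ge|\Delta|/2$.

*Case 1: $\max(|a|,|a'|)\ge\beta$.* We have
$$
a\Delta=(a\theta-a'\theta')-\theta'(a-a'),\qquad a'\Delta=(a\theta-a'\theta')-\theta(a-a').
$$
Hence $\|w_1-w_1'\|\ge\beta|\Delta|/\sqrt2$, and by (A.6) both gaps are $\gtrsim|\Delta|$. Apply Lemma A.2 to $w_1,w_1',w_2$ with the forms $q_{w_1},q_{w_1'},\ell_2^2\ell_2'$. This gives (A.9).

*Case 2: $|a|,|a'|<\beta$.* Let $v$ be the confounder column of $M$, multiplied by the standard deviation of $H$. Assumption 1 gives $\|v\|\le1/2$ and $\operatorname{Var}(N_1)\le1/4$. Since
$$
\operatorname{Cov}(O_1,O_2)=a\operatorname{Var}(N_1)+v_1v_2,
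$$
we get $|v_1v_2|\ge3\beta/4$, and so $|v_1|\ge\beta$. Likewise $|v_1'|\ge\beta$. The cubic
$$
f=(v_1\xi_2-v_2\xi_1)(v_1'\xi_2-v_2'\xi_1)\,\xi_2
$$
vanishes on both confounder columns, and $|f(w_2)|\ge\beta^2$. Lemma A.1 gives (A.9).

**Lower bound.** Use the construction for Theorem 2(b) with $a=1$, no measurement errors, $S_1=\{1\}$ and $S_2=\{2\}$. The confounder of $M$ has column $w_1+2\varepsilon e_3$. It acts directly only on $V_1$ and $V_3$, so $M$ follows the front-door design. The confounder of $M'$ has column $w_2'-2\varepsilon e_3$. It acts directly only on $V_2$ and $V_3$, so $M'$ follows the IV design.

In both models $\operatorname{Cov}(O_1,O_2)\ge2s^2$. So they belong to $\mathcal U$ when $\beta\le2s^2$ and $\kappa\le\kappa_0$. The bound follows from (A.5) as before. ∎
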